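# Hidden Confounders Cannot Mask a Causal Effect from Transfer Entropy in Structural Vector Autoregressions with Gaussian Scale Mixture Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

Granger causality can be measured by squared prediction error or by entropy. When some series are unobserved, confounding can cancel a real effect in the first measure. We ask whether it can do so in the second, the transfer entropy. We consider a stable structural vector autoregression with acyclic instantaneous effects and any number of hidden series. Its disturbances are independent, non-Gaussian scale mixtures of Gaussians with finite variances and bounded densities. We determine exactly when transfer entropy vanishes, for all coefficient values and for finite or infinite histories. In particular, zero transfer entropy implies that interventions on the source have no effect on the target when the conditioning variables are held fixed. For finite histories, we bound the effect in terms of transfer entropy, uniformly over the hidden part of the model. If the scales are also bounded away from zero, the bound is a fourth root up to a logarithmic factor, and this exponent is optimal. Non-Gaussianity alone does not give these conclusions.

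**Keywords:** structural vector autoregression, Granger causality, transfer entropy, faithfulness, heteroscedasticity, hidden variables

## 1. Introduction

A Granger analysis (Granger, 1969) with unobserved series can go wrong in two ways. A hidden common cause can create the appearance of an effect, or it can offset an effect which is really there. The second error is usually excluded by assuming faithfulness (Spirtes et al., 1993). In Gaussian models this is a substantial assumption, since a large effect is compatible with arbitrarily weak dependence (Robins et al., 2003; Uhler et al., 2013).

Hyvärinen et al. (2010) introduced a structural vector autoregression (SVAR) with non-Gaussian disturbances, and made two separate remarks about it. Their Section 3 explains non-Gaussianity by heteroscedasticity: each disturbance is a Gaussian variable times a random scale. Their Section 7.2 proposes to replace squared error by entropy in Granger's definition, assuming that there are no hidden confounders.

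Here we connect the two remarks. *If the non-Gaussianity comes from random scales, can a hidden confounder still conceal an effect from the entropy criterion?* We read that criterion as a reduction in conditional entropy, that is, as transfer entropy (Schreiber, 2000).

Under the assumptions of Section 2.1, it cannot. Cancellation by confounding requires a balance between the variances of the disturbances, and random variances cannot keep such a balance. The difficulty is that the imbalances might cancel again when averaged over the unobserved variances. We show that they cannot do so during a quiet period, in which the conditioning variables are zero, because a correlation inequality then gives all contributions the same sign.

Section 2 defines the model and reviews earlier work, and Section 3 gives examples of masking. Section 4 develops the quiet-period inequality. Section 5 characterizes vanishing transfer entropy, and Section 6 gives the uniform bound for finite histories. Sections 7 and 8 contain interpretations and extensions, and Section 9 concludes.

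## 2. A Partially Observed Heteroscedastic Model

We first state the assumptions and then define the quantities to be compared.

### 2.1 Background and Notation

Let $\mathbf x(t)$ collect $n$ series, both observed and hidden, and let

$$\mathbf x(t)=\sum_{\tau=0}^k\mathbf B_\tau\mathbf x(t-\tau)+\mathbf e(t),\qquad k\ge1. \tag{1}$$

Unless stated otherwise, we assume the following.

1. $\mathbf B_0$ is acyclic, and $\det(\mathbf I-\sum_\tau\mathbf B_\tau\zeta^\tau)\neq0$ for $|\zeta|\le1$.
2. $e_i(t)=v_i(t)z_i(t)$, where all the factors are independent and $z_i(t)$ is standard Gaussian. The scale $v_i(t)>0$ has a finite second moment, and its law does not depend on $t$.
3. Each $v_i(t)$ is non-constant, and $E[1/v_i(t)]<\infty$.

Examples include Laplace, logistic and finite-variance Student disturbances (Andrews and Mallows, 1974).

A *node* is a pair $s=(i,t)$. We write $x_s$, $e_s$ and $V_s=v_s^2$. The density $p_s$ of $e_s$ is positive, continuous, and bounded by $p_s(0)=E(2\pi V_s)^{-1/2}$. Its characteristic function $\phi_s$ is positive and integrable.

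The coefficients in (1) make the nodes a weighted acyclic graph. The weight of a directed path is the product of its coefficients, and

$$x_l=\sum_sG_{ls}e_s,$$

where $G_{ls}$ is the total weight of the paths from $s$ to $l$, and $G_{ll}=1$. By default $\mathbf x$ is the stationary solution. We also use the process *started from rest*, in which all nodes before a given time are set to zero and removed from the graph.

### 2.2 Definition of Transfer Entropy, Net Effects and Links

Fix a source series $i$, a target series $j$, and a set $S$ of conditioning series with $j\in S$ and $i\notin S$. All other series may be hidden. For a history length $1\le L\le\infty$, put

$$b=(j,0),\qquad A=\{(i,-\tau):1\le\tau\le L\},\qquad Z=\{(l,-\tau):l\in S,\ 1\le\tau\le L\}.$$

To include instantaneous effects, one may add $(i,0)$ to $A$, and add any nodes $(l,0)$ with $l\in S\setminus\{j\}$ to $Z$. Our results cover all these choices. The *transfer entropy* is the conditional mutual information

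$$\mathcal T=I(x_b;x_A\mid x_Z).$$

The *net effect* $\beta_{s\to l}$ is the total weight of the directed paths from $s$ to $l$ with no interior node in $Z$, with $\beta_{l\to l}=1$. Thus $\beta_{a\to b}$ is the change in $x_b$ caused by a unit intervention on $x_a$ while $x_Z$ is held fixed by intervention.

Two nodes $a,b\notin Z$ are *linked* if there is a finite sequence

$$a=l_0,\ s_0,\ l_1,\ s_1,\ \dots,\ l_q,\ s_q,\ l_{q+1}=b$$

with $l_1,\dots,l_q\in Z$, with $s_0,\dots,s_q\notin Z$, and with

$$\beta_{s_m\to l_m}\,\beta_{s_m\to l_{m+1}}\ne0\qquad(0\le m\le q).$$

If $\beta_{a\to b}\neq0$, then $a$ and $b$ are linked: take $q=0$ and $s_0=a$.

### 2.3 Relation to Other Work

#### 2.3.1 Transfer Entropy

For Gaussian processes, transfer entropy and least-squares Granger causality are equivalent (Barnett et al., 2009), and correlations can suppress both (Cattafesta et al., 2026). In general models, transfer entropy can vanish despite a strong causal influence (Ay and Polani, 2008; Janzing et al., 2013).

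#### 2.3.2 Non-Gaussian Models with Hidden Variables

The Darmois–Skitovich theorem (Kagan et al., 1973) excludes masking for finite linear forms when nothing is conditioned on. It does not apply to $\mathcal T$, because conditioning makes the disturbances dependent.

Identification with hidden variables has been obtained under faithfulness assumptions (Hoyer et al., 2008; Salehkaleybar et al., 2020). The closest result for time series is due to Geiger et al. (2015). They identify the observed block of a first-order non-Gaussian model, under rank conditions and with no more hidden than observed series. We do not identify coefficients, but we need none of these restrictions. A recent preprint (arXiv:2612.35099) relates cancellation among directed paths to zeros of the mixing matrix. Our subject is cancellation caused by confounding or conditioning.

#### 2.3.3 Correlation Inequalities

Eskenazis et al. (2018) derive correlation inequalities for Gaussian mixtures by conditioning on the scales. Sellke (2024) applies the FKG inequality to Gaussian mixtures with log-supermodular mixing laws. Lemma 2 uses the same idea. We add a lower bound in terms of causal effects, and the passage to infinite histories.

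## 3. Why an Effect Could Be Masked

In both examples below, the disturbances are independent and have a common centered law.

### 3.1 Example 1: Least Squares Misses an Effect

Let $x_3=e_3$ be hidden, and let

$$x_1(t)=x_3(t)+e_1(t),\qquad x_2(t)=\beta x_1(t-1)-2\beta x_3(t-1)+e_2(t).$$

Then $x_2(t)=\beta[e_1(t-1)-e_3(t-1)]+e_2(t)$. The observed series are white and uncorrelated at every lag, although the effect $\beta$ is arbitrary.

### 3.2 Example 2: Non-Gaussianity Is Not Enough

Let $x_4=e_4$ and $x_5=e_5$ be hidden. Let $x_1=x_4+e_1$ and $x_3=x_1+x_5+e_3$ instantaneously, and let

$$x_2(t)=(x_3-x_1+x_4-x_5)(t-1)+e_2(t).$$

Take $i=1$, $j=2$ and $S=\{2,3\}$. The net effect at lag one is $-1$, and

$$x_1=e_1+e_4,\qquad x_3=e_1+e_3+e_4+e_5,\qquad x_2(t+1)=(e_3+e_4)(t)+e_2(t+1).$$

Suppose the disturbances are centered Poisson variables. Up to constants, $e_4,e_1,e_3,e_5$ are the cells of a $2\times2$ table with equal rates. Given the total, a row sum and a column sum of such a table are independent. The triples $(x_1(t),x_3(t),x_2(t+1))$ are independent over time, so $\mathcal T=0$ for every $L$. Hence even positive kurtosis does not prevent masking.

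## 4. Dependence During a Quiet Period

In this section, $Z$ is any finite set of nodes, and $a,b$ are distinct nodes outside it. The process is stationary or started from rest.

### 4.1 Links and Determinants

For a set $R$ of $|Z|+1$ nodes, define

$$\Delta_R(Z)=\det G_{\{a\}\cup Z,\,R}\ \det G_{\{b\}\cup Z,\,R},$$

with $a$ or $b$ listed first. Such products are familiar from trek separation (Sullivant et al., 2010).

**Lemma 1** *(a) Let $A$ be a finite set of nodes outside $Z\cup\{b\}$, none of them linked to $b$. Then $x_A$ and $x_b$ are independent given $x_Z$, whatever the laws of the independent disturbances. (b) If $a$ and $b$ are linked, then $\Delta_R(Z)\ne0$ for some $R$.*

**Proof:** Split each path ending in $l$ at its last earlier node in $Z$, if it has one. This gives

$$r_l:=x_l-\sum_{l'\in Z\setminus\{l\}}\beta_{l'\to l}x_{l'}=1_{\{l\in Z\}}e_l+\sum_{s\notin Z}\beta_{s\to l}e_s. \tag{2}$$

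The map from $x_Z$ to $r_Z$ is triangular with unit diagonal.

(a) Join two nodes of $A\cup Z\cup\{b\}$ if their residuals (2) share a disturbance. Let $Z'$ consist of the nodes of $Z$ reachable from $A$ through nodes of $Z$. As there is no link, $(r_A,r_{Z'})$ and $(r_b,r_{Z\setminus Z'})$ share no disturbance and are independent. So $r_A$ and $r_b$ are independent given $r_Z$. They differ from $x_A$ and $x_b$ by functions of $r_Z$.

(b) Take a shortest link. Its $l_m$ are distinct, its $s_m$ are distinct, and $\beta_{s_m\to l_{m'}}=0$ unless $m'\in\{m,m+1\}$, since otherwise it could be shortened. Put

$$R=\{s_0,\dots,s_q\}\cup(Z\setminus\{l_1,\dots,l_q\}).$$

Replacing each row $x_l$ by $r_l$ changes neither determinant. The columns in $R\cap Z$ then become unit vectors. Removing them and their rows leaves two triangular matrices, so $\Delta_R(Z)=\pm\prod_m\beta_{s_m\to l_m}\beta_{s_m\to l_{m+1}}\neq0$. ∎

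### 4.2 A Correlation Inequality

Given all the variances $V$, the vector $(x_a,x_b,x_Z)$ is Gaussian. Let $\Gamma$ be its covariance matrix, and let $\Sigma$ be the covariance matrix of $(x_a,x_b)$ given $V$ and $x_Z$. Given $V$, the maximum of the density of $x_Z$ is

$$w(V)=\det(2\pi\Gamma_{ZZ})^{-1/2}\le\prod_{l\in Z}(2\pi V_l)^{-1/2}. \tag{3}$$

The inequality holds because $\Gamma_{ZZ}\succeq G_{ZZ}\operatorname{diag}(V_Z)G_{ZZ}^T$ and $\det G_{ZZ}=1$.

We define conditioning on $x_Z=u$ for every $u$ by mixing the Gaussian conditional laws over $V$, with weights proportional to the Gaussian density at $u$. The density $p$ of $x_Z$ is positive. By (3) and dominated convergence,

$$\kappa(u)=\operatorname{cov}(\cos x_a,\cos x_b\mid x_Z=u)$$

is continuous. *Conditional independence therefore forces $\kappa(0)=0$.* This remains true for a process started from a random state independent of the later disturbances. That state only shifts the Gaussian means, and we mix over it as well.

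For the stationary process or the process started from rest, the law of $V$ given $x_Z=0$ is its original law reweighted by $w/Ew$. Call it $\nu$. Since $w$ decreases in each variance and the variances are originally independent,

$$E_\nu V_s\le EV_s. \tag{4}$$

We use the following form of the FKG inequality (Fortuin et al., 1971; Karlin and Rinott, 1980). Suppose a probability measure on $(0,\infty)^m$ has a density $f$ with respect to a product measure, and $f$ is *log-supermodular*, meaning $f(V\vee V')f(V\wedge V')\ge f(V)f(V')$. Then any two bounded, coordinatewise decreasing functions have non-negative covariance.

**Lemma 2** *We have*

$$\kappa(0)\ge\tfrac12E_\nu\!\left[e^{-(\Sigma_{aa}+\Sigma_{bb})/2}\,\Sigma_{ab}^2\right]. \tag{5}$$

**Proof:** First let the process start from rest, so that only finitely many variances matter. With $\mathbf g_s=(G_{ls})_{l\in Z}$,

$$\frac{\partial^2\log w}{\partial V_s\,\partial V_{s'}}=\tfrac12\left(\mathbf g_s^T\Gamma_{ZZ}^{-1}\mathbf g_{s'}\right)^2\ge0.$$

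So $w$ is log-supermodular, and FKG applies to $\nu$. The conditional variance

$$\Sigma_{aa}=\min_{\boldsymbol\theta}\sum_sV_s(G_{as}-\boldsymbol\theta^T\mathbf g_s)^2$$

increases in each $V_s$, and so does $\Sigma_{bb}$. Given $V$ and $x_Z=0$, the pair $(x_a,x_b)$ is Gaussian with mean zero. Hence

$$\kappa(0)=\operatorname{cov}_\nu\!\left(e^{-\Sigma_{aa}/2},e^{-\Sigma_{bb}/2}\right)+E_\nu\!\left[e^{-(\Sigma_{aa}+\Sigma_{bb})/2}(\cosh\Sigma_{ab}-1)\right].$$

The first term is non-negative by FKG, and $\cosh y-1\ge y^2/2$.

As the starting time tends to $-\infty$, $\Gamma$ converges almost surely. Both sides of (5) converge by (3) and dominated convergence, which gives the stationary case. ∎

### 4.3 A Lower Bound Independent of the Hidden Series

The next bound also does not depend on how long the quiet period has lasted.

**Lemma 3** *Let $Z$ be the disjoint union of $Z_1$ and $Z_2$, let $|R|=|Z_2|+1$, and suppose all nodes of $Z_1$ are earlier than all nodes of $R\cup Z_2$. Put $J=\{a,b\}\cup Z_2$, and suppose $\sum_{l\in J}\operatorname{var}(x_l)\le K$. Then*

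$$\kappa(0)\ge c\,\Delta_R(Z_2)^2,$$

*where $c>0$ depends only on $|Z_2|$, $K$, and the laws of $V_s$ for $s\in R\cup Z_2$.*

**Proof:** Let $\nu_1$ be the law of $V$ given $x_{Z_1}=0$. The disturbances in $R\cup Z_2$ do not enter $x_{Z_1}$. Under $\nu_1$ their variances therefore keep their laws and remain independent of each other and of the rest.

Now put $\mathbf g_s=(G_{ls})_{l\in J}$. Given $V$ and $x_{Z_1}=0$, the covariance matrix of $x_J$ is

$$\tilde\Gamma=P+\sum_{s\in R}V_s\mathbf g_s\mathbf g_s^T,\qquad 0\preceq P\preceq\sum_{s\notin R}V_s\mathbf g_s\mathbf g_s^T,$$

where $P$ does not depend on $V_R$. By (4) applied to $Z_1$, we have $E_{\nu_1}\operatorname{tr}P\le K$. So $\nu_1(\operatorname{tr}P\le2K)\ge1/2$.

The law $\nu$ is $\nu_1$ reweighted in proportion to $w_2=\det(2\pi\tilde\Gamma_{Z_2Z_2})^{-1/2}$. As in (3), the normalizing constant $E_{\nu_1}w_2$ is at most $\prod_{l\in Z_2}p_l(0)$.

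For fixed $P$, consider

$$Q(V_R)=\Sigma_{ab}\det\tilde\Gamma_{Z_2Z_2}=\det\tilde\Gamma_{\{a\}\cup Z_2,\,\{b\}\cup Z_2}.$$

Each $V_s$ multiplies a matrix of rank at most one, so $Q$ is affine in each $V_s$. The coefficient of $\prod_{s\in R}V_s$ is $\Delta_R(Z_2)$, whatever $P$ is.

Choose $M$ so that each $V_s$, $s\in R$, remains non-constant when conditioned on $V_s\le M$. Let $H$ be the event $\max_{s\in R}V_s\le M$. Given $H$, these variances are independent, so distinct products of their centered versions are orthogonal. Thus

$$E[Q^2\mid H,P]\ge\Delta_R(Z_2)^2\prod_{s\in R}\operatorname{var}(V_s\mid V_s\le M). \tag{6}$$

On $H\cap\{\operatorname{tr}P\le2K\}$ we have $\operatorname{tr}\tilde\Gamma\le2K+MK/\min_{s\in R}EV_s$. This bounds $\Sigma_{aa}$, $\Sigma_{bb}$ and $\det\tilde\Gamma_{Z_2Z_2}$ from above. On that event, therefore,

$$w_2\,e^{-(\Sigma_{aa}+\Sigma_{bb})/2}\,\Sigma_{ab}^2\ge c'Q^2,$$

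with $c'>0$ depending only on the listed quantities. Restrict the expectation in (5) to this event and apply (6). ∎

## 5. When Transfer Entropy Vanishes

An infinite quiet history cannot be reached by the continuity argument above. We first show that a long finite one erases the influence of what came before it.

### 5.1 Forgetting the Initial State

Fix a window of times $W=\{t_0,\dots,0\}$ containing $a$ and $b$, and a set $Z_2$ of other nodes in it. Start the process $Nk$ steps before $W$. Its initial state, consisting of the preceding $k$ values of all series, has law $\mu$. Let $Z_1^N$ be the nodes of the series in $S$ during these $Nk$ steps. Write $\kappa_N^\mu$ for $\kappa(0)$ with conditioning set $Z_1^N\cup Z_2$, and $\kappa_N^0$ when the process starts from rest.

**Lemma 4** *For every probability law $\mu$, we have $\kappa_N^\mu-\kappa_N^0\to0$ as $N\to\infty$.*

**Proof:** Divide the $Nk$ steps into $N$ blocks of length $k$. Let $y_m$ collect the values of the series outside $S$ in block $m$. Given that the conditioning variables are zero, $(y_1,\dots,y_N)$ has a law $\Lambda_N^\mu$ with density proportional to

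$$\pi_\mu(y_1)\prod_{m<N}\pi(y_m,y_{m+1})\ \psi(y_N). \tag{7}$$

Here $\pi$ is the transition density between blocks, evaluated with the series in $S$ equal to zero. It is a product of disturbance densities at linear forms, so it is positive, continuous and bounded. The first factor $\pi_\mu$ is the corresponding density of the first block. It is positive and bounded, and it is integrable by (3). From rest it equals $\pi_0=\pi(0,\cdot)$. Finally, $\psi$ is the density of $x_{Z_2}$ at zero given the last block.

Given $y_N$, the conditional law of $(x_a,x_b)$ does not depend on $\mu$. So it suffices to show that the total variation distance between the two laws of $y_N$ tends to zero.

*Step 1: Tightness from rest.* Under $\Lambda_N^0$, each coordinate $x_l$ is a mixture of centered Gaussians with variances at most $\sum_sG_{ls}^2V_s$. By (4), its second moment is at most its stationary variance. The laws of the $y_m$ are thus tight, uniformly in $m$ and $N$. Choose a closed ball $D$ having probability at least $1/2$ under each.

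*Step 2: Tightness from $\mu$.* Let $h_N(y_1)$ be the integral of (7) over $y_2,\dots,y_N$, with the first factor omitted. This is the density at zero of the later conditioning variables, given the first block. Given $V$, those variables are Gaussian, with a mean linear in $y_1$ and a covariance not depending on $y_1$. Hence $h_N(y)\le h_N(0)$.

Let $\epsilon>0$ be the minimum of $\pi(y,y')/\pi(0,y')$ on $D\times D$. For $y\in D$, Step 1 gives

$$h_{N+1}(y)\ge\epsilon\int_D\pi(0,y')h_N(y')\,dy'\ge\tfrac\epsilon2\,h_{N+1}(0).$$

For $N\ge2$ it follows that

$$\int\pi_\mu h_N\ge\tfrac\epsilon2\,h_N(0)\int_D\pi_\mu,\qquad \int\pi_0h_N\le h_N(0)\int\pi_0.$$

So there is a constant $C$, independent of $N$, such that the density of $y_1$ under $\Lambda_N^\mu$ is at most $C\pi_\mu$, and

$$d\Lambda_N^\mu/d\Lambda_N^0\le C\,\pi_\mu(y_1)/\pi_0(y_1).$$

The first bound confines $y_1$ to a large ball with high probability. The second is bounded on that ball, and so transfers the uniform tightness of Step 1 to $\Lambda_N^\mu$.

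*Step 3: Coupling.* We use a splitting in the manner of Nummelin (1978). Given $\delta>0$, enlarge $D$ so that every $y_m$ lies in it with probability at least $1-\delta$ under both laws. Let $\gamma=\min_{D\times D}\pi$.

Draw independent paths $y\sim\Lambda_N^\mu$ and $y'\sim\Lambda_N^0$. Call $m<N$ *good* if $y_m,y_{m+1},y'_m,y'_{m+1}$ all lie in $D$. Given the paths, mark each good $m$ independently with probability

$$\frac{\gamma^2}{\pi(y_m,y_{m+1})\,\pi(y'_m,y'_{m+1})}\ \ge\ \eta:=\left(\frac{\gamma}{\sup\pi}\right)^2.$$

In the joint density of paths and marks, a marked index contributes only $\gamma^2$ times the indicator that it is good. Exchanging the two paths after the last mark therefore preserves this density. So $y_N$ and $y_N'$ have the same law on the event that a mark exists.

Each index fails to be good with probability at most $4\delta$. By Markov's inequality, at least half are good with probability at least $1-8\delta$. The probability of no mark is thus at most $8\delta+(1-\eta)^{(N-1)/2}$. Let $N\to\infty$ and then $\delta\to0$. ∎

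### 5.2 The Characterization

**Theorem 1** *Under Assumptions 1–3, for every $1\le L\le\infty$, we have $\mathcal T=0$ if and only if no node of $A$ is linked to $b$. In particular, $\mathcal T=0$ implies $\beta_{a\to b}=0$ for every $a\in A$.*

**Proof:** For finite $L$, the absence of links gives $\mathcal T=0$ by Lemma 1(a). A link gives $\kappa(0)>0$ by Lemma 1(b) and Lemma 3 with $Z_1=\emptyset$, and hence $\mathcal T>0$.

Let $L=\infty$, and suppose that $a\in A$ is linked to $b$ but $\mathcal T=0$. Choose $W$ to contain the link, and let $Z_2$ be the part of $Z$ in $W$. Net effects within $W$ involve only nodes of $W$. Lemma 1(b), applied to the process started from rest at $t_0$, therefore gives a set $R$ in $W$ with $\Delta_R(Z_2)\neq0$. Variances from rest are at most the stationary ones, so Lemma 3 gives $\inf_N\kappa_N^0>0$.

Now condition the stationary process on the part of $x_Z$ preceding $Z_1^N$. What follows is the process started from $\mu$, the conditional law of the state. Since $x_a$ and $x_b$ are independent given $x_Z$, we have $\kappa_N^\mu=0$ for almost every $\mu$. By stationarity, the distribution of the random measure $\mu$ is the same for all $N$. Hence a single $\mu$ satisfies $\kappa_N^\mu=0$ for all $N$. This contradicts Lemma 4.

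Conversely, let $L=\infty$ and suppose there is no link. We use an entropy argument of the kind introduced by Birch (1962). Let $\mathcal F_t$ be generated by all series up to time $t$, and write $x_S(<t)$ for the history of the series in $S$ before $t$.

Given $\mathcal F_{-m-1}$, the later process is the process started from rest, plus constants. Lemma 1(a) gives $I(x_b;x_A\mid x_Z,\mathcal F_{-m-1})=0$. By the chain rule and stationarity,

$$\mathcal T\le I(x_b;\mathcal F_{-m-1}\mid x_Z)\le I\big(x_S(m);\mathcal F_{-1}\mid x_S(<m)\big)=:I_m.$$

The chain rule and the Markov property give

$$\sum_{m\ge0}I_m\le I\big(\mathbf x(0),\dots,\mathbf x(k-1);\mathcal F_{-1}\big)=h\big(\mathbf x(0),\dots,\mathbf x(k-1)\big)-k\sum_{l=1}^nh(e_l),$$

where $h$ is differential entropy. The right side is finite, because the variances are finite and the densities are bounded. So $I_m\to0$ and $\mathcal T=0$. ∎

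The theorem has no exceptional set of coefficients. The hidden series may be arbitrarily many, and may both drive the observed ones and be driven by them.

## 6. Assessment of the Size of a Masked Effect

Exact masking is impossible, but approximate masking might still improve without limit as hidden series are added. For a fixed finite history it does not.

**Theorem 2** *Let Assumptions 1–3 hold, let $L<\infty$, and put $d=|Z|$. Suppose the series in $S\cup\{i\}$ have variances at most $K$. Define $\rho(\lambda)=\max_{l\in Z}\int_{|\omega|>\lambda}\phi_l(\omega)\,d\omega$, which tends to zero as $\lambda\to\infty$. Then, for all $a\in A$ and $\lambda>0$,*

$$\beta_{a\to b}^2\le C\left(\lambda^{d/2}\sqrt{\mathcal T}+\rho(\lambda)\right). \tag{8}$$

*If the scales of the series in $S$ are at least $v_0>0$, then*

$$\beta_{a\to b}^4\le C\,\mathcal T\,\log^{d/2}(e+1/\mathcal T), \tag{9}$$

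*with the right side read as zero when $\mathcal T=0$. The constants depend only on $d$, $K$, and the disturbance laws of the series in $S\cup\{i\}$. The exponent $4$ in (9) cannot be lowered.*

**Proof:** Take $R=\{a\}\cup Z$. By (2), $\Delta_R(Z)=\beta_{a\to b}$, so Lemma 3 gives $\kappa(0)\ge c\beta_{a\to b}^2$. Jensen's inequality gives

$$p(0)=Ew\ge E(2\pi\operatorname{tr}\Gamma_{ZZ})^{-d/2}\ge(2\pi dK)^{-d/2}.$$

Pass to the residuals (2). Let $\tilde p$ be the density of $r_Z$, and put

$$f(u)=\tilde p(u)^2\operatorname{cov}(\cos r_a,\cos r_b\mid r_Z=u).$$

Then $f(0)=p(0)^2\kappa(0)\ge c\beta_{a\to b}^2$, with a new constant. By Pinsker's inequality, the squared covariance is at most twice the mutual information given $r_Z=u$. Since $I(r_a;r_b\mid r_Z)=I(x_a;x_b\mid x_Z)\le\mathcal T$ and $\tilde p\le\prod_{l\in Z}p_l(0)$,

$$\|f\|_2^2\le2\|\tilde p\|_\infty^3\,\mathcal T\le C\,\mathcal T. \tag{10}$$

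It remains to compare $f(0)$ with $\|f\|_2$. By (2), $e_Z$ is independent of $(r_a,r_b,r_Z-e_Z)$. So for $|F|\le1$, the Fourier transform of $\tilde p(u)E[F(r_a,r_b)\mid r_Z=u]$ is bounded in modulus by $\phi(\omega)=\prod_{l\in Z}\phi_l(\omega_l)$. The function $f$ is a difference of two products of such functions, so $|\hat f|\le C\,\phi*\phi$.

The integral of $|\hat f|$ outside $[-2\lambda,2\lambda]^d$ is therefore at most $C\rho(\lambda)$. Inside, it is at most $C\lambda^{d/2}\|f\|_2$, by Cauchy–Schwarz and Plancherel. Fourier inversion and (10) give (8).

If the scales are at least $v_0$, then $\rho(\lambda)\le Ce^{-v_0^2\lambda^2/2}$. Choosing $\lambda^2=v_0^{-2}\log(e+1/\mathcal T)$ gives (9).

For sharpness, take Example 1 with $S=\{2\}$ and a common non-constant scale law on a compact interval $[v_0,v_1]$. Put $X=(e_1+e_3)(-1)$ and $U=(e_1-e_3)(-1)$. Then $\mathcal T=I(X;\beta U+e_2(0))$ for every $L$. In law, $e_2(0)$ is $v_0z$ plus an independent variable, with $z$ standard Gaussian.

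Let $U'$ be a copy of $U$, conditionally independent of it given $X$. By data processing, $\mathcal T\le I(X;\beta U+v_0z)$. This is at most the average $\chi^2$ divergence of the law of $\beta U+v_0z$ given $X$ from that of $v_0z$. Hence

$$\mathcal T\le E\exp(\beta^2UU'/v_0^2)-1.$$

Given $X$, the variable $U$ is symmetric, so the odd terms of the exponential series vanish. Also $E(UU')^{2m}\le EU^{4m}$, and $U$ has Gaussian-type tails. Therefore $\mathcal T=O(\beta^4)$ as $\beta\to0$. ∎

The constants do not depend on the number of hidden series, their laws, the lag order, or the coefficients. With the history and the observed disturbance laws fixed and the observed variances bounded, no sequence of models can keep an effect while its transfer entropy tends to zero. Such sequences are the obstacle in the Gaussian argument of Robins et al. (2003).

## 7. Remarks on the Interpretation of the Results

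### 7.1 Entropy Versus Squared Error

Let $L$ be finite. Under Assumptions 1–3, $\mathcal T=0$ if and only if $x_A$ fails to improve the least-squares prediction of $x_b$ from $x_Z$ for *every* deterministic, positive, bounded choice of the variances $V_s$. Indeed, without a link, Lemma 1(a) applies to Gaussian disturbances with any such variances. With a link, the polynomial $Q$ is non-zero, so $\Sigma_{ab}\ne0$ for some choice.

Least squares thus examines the model at its average variances only. Entropy examines it at all variances, even if the scales vary very little.

### 7.2 What Remains of Faithfulness

Lemmas 1 and 3 show that any two nodes are independent given a finite set exactly when they are not linked. A link is a d-connecting walk in which the existence of a directed path has been replaced by a non-zero net effect. So under Assumptions 1–3, faithfulness for finite conditioning sets can fail only when directed paths with common endpoints cancel, and then the corresponding intervention really has no effect. If all coefficients are non-negative, it cannot fail.

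The causal conclusion goes in one direction. Positive transfer entropy may still be due to confounding alone.

## 8. Extensions of the Model

We relax the assumptions on the disturbances in two ways.

### 8.1 Persistent and Dependent Volatility

The scales in financial and brain data are usually persistent. For finite histories, positive dependence of the following kind does not permit masking.

**Theorem 3** *Let Assumption 1 hold and let $L<\infty$. Let $e_s=v_sz_s$, where the $z_s$ are independent standard Gaussian variables, independent of a stationary positive process $v$. Suppose that:*

1. *$Ev_s^2<\infty$ for all $s$, and $E\prod_{l\in Z}v_l^{-1}<\infty$;*
2. *the variances in every finite time window have a log-supermodular density;*
3. *every finite set of variances has a conditional density given all the others.*

*If some $a\in A$ is linked to $b$, and in particular if $\beta_{a\to b}\ne0$, then $\mathcal T>0$.*

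**Proof:** The first condition makes the bound (3) integrable, so $\kappa$ is continuous. A product of log-supermodular functions is log-supermodular. By the second condition, FKG therefore still applies to $\nu$, and the proof of (5) is unchanged. With $R$ from Lemma 1(b), $\Sigma_{ab}\det\Gamma_{ZZ}$ is a non-zero polynomial in $V_R$ when the other variances are fixed. By the third condition, $\Sigma_{ab}\neq0$ almost surely. Hence $\kappa(0)>0$. ∎

The conditions hold, for example, when the log-variances are independent stationary Gaussian AR(1) processes with non-negative coefficients. They also allow dependence between series.

### 8.2 Pairwise Analysis Without Scale Mixtures

When only the target's own past is conditioned on, a tail condition can replace the mixture assumption. The exponent is then not explicit, but the bound is uniform in the history length as well.

**Theorem 4** *Let Assumption 1 hold, with independent, centered, finite-variance disturbances whose laws do not depend on time. Suppose $e_i$ is non-constant and non-Gaussian, and $E\exp(x_l(t)^2/K^2)\le2$ for $l=i,j$. Let $S=\{j\}$ and $L\le\infty$. Let $\tau$ be the smallest lag at which $\beta=G_{(j,0),(i,-\tau)}$ is non-zero, and suppose $a=(i,-\tau)\in A$. Then*

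$$\mathcal T\ge c|\beta|^\alpha,$$

*where $c,\alpha>0$ depend only on $K$ and the law of $e_i$.*

**Proof:** Since $e_a=E[x_a\mid e_a]$, Jensen's inequality gives $E\exp(e_a^2/K^2)\le2$. The moment generating function of $e_a$ is thus entire of order at most two. It has a complex zero $\zeta\ne0$, since otherwise Hadamard's factorization theorem would make $e_a$ Gaussian or constant. Also, $\beta^2\operatorname{var}(e_a)\le K^2$.

We may assume $\mathcal T<\infty$. By Markov's inequality, there is a set of values of $x_Z$, of positive probability, at which both conditional exponential moments are at most $8$ and the mutual information of $x_a$ and $x_b$ is at most $4\mathcal T$. Fix such a value, and let $M(s,t)$ be the conditional moment generating function of $(x_a,x_b)$.

By the choice of $\tau$, $e_a$ does not enter $x_Z$. It is therefore conditionally independent of the remaining terms of $x_a$ and $x_b$, and keeps its law. Hence $M(s,t)=0$ whenever $s+\beta t=\zeta$.

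Squared Hellinger distance is at most relative entropy, so Cauchy–Schwarz gives

$$|M(s,t)-M(s,0)M(0,t)|\le C\sqrt{\mathcal T}\qquad(|s|\le3|\zeta|,\ |t|\le1).$$

Choose $\epsilon\in(0,1]$, depending only on $K$ and the law of $e_i$, so that $\epsilon|\beta|\le|\zeta|/2$ and $|M(0,t)|\ge1/2$ for $|t|\le\epsilon$. For a suitable constant $C\ge2$, it follows that

$$|M(s,0)|\le C\sqrt{\mathcal T}\ \text{ on }|s-\zeta|\le\epsilon|\beta|,\qquad |M(s,0)|\le C\ \text{ on }|s-\zeta|\le2|\zeta|.$$

As $M(0,0)=1$, the three-circles theorem gives $1\le C\,\mathcal T^{\theta/2}$, where $\theta=\log2/\log\big(2|\zeta|/(\epsilon|\beta|)\big)$. Equivalently, $\mathcal T\ge\big(\epsilon|\beta|/(2|\zeta|)\big)^{2\log_2C}$. ∎

## 9. Conclusion

In the SVAR model with independent, non-degenerate Gaussian scale mixture disturbances of finite variance and bounded density, transfer entropy vanishes exactly when there is no link. Hidden confounders therefore cannot conceal a net effect from it. For finite histories and scales bounded away from zero, they can reduce it to the fourth power of the effect, but no further than that up to a logarithmic factor. Example 2 shows that the origin of the non-Gaussianity matters for these conclusions.

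These are statements about distributions, and we have not analyzed an estimator. We have also not determined whether Theorems 2 and 3 extend to infinite histories.

## References

D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *J. Royal Statistical Society B*, 36:99–102, 1974.

N. Ay and D. Polani. Information flows in causal networks. *Advances in Complex Systems*, 11:17–41, 2008.

L. Barnett, A. B. Barrett, and A. K. Seth. Granger causality and transfer entropy are equivalent for Gaussian variables. *Physical Review Letters*, 103:238701, 2009.

J. J. Birch. Approximations for the entropy for functions of Markov chains. *Annals of Mathematical Statistics*, 33:930–938, 1962.

L. Cattafesta, S. T. M. Dawson, and A. Srivastava. Correlation-induced suppression of Granger causality and Gaussian transfer entropy. arXiv:2610.32867, 2026.

A. Eskenazis, P. Nayar, and T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. *Annals of Probability*, 46:2908–2945, 2018.

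C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre. Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics*, 22:89–103, 1971.

P. Geiger, K. Zhang, M. Gong, D. Janzing, and B. Schölkopf. Causal inference by identification of vector autoregressive processes with hidden components. In *Proc. ICML*, 2015.

C. W. J. Granger. Investigating causal relations by econometric models and cross-spectral methods. *Econometrica*, 37:424–438, 1969.

P. O. Hoyer, S. Shimizu, A. J. Kerminen, and M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning*, 49:362–378, 2008.

A. Hyvärinen, K. Zhang, S. Shimizu, and P. O. Hoyer. Estimation of a structural vector autoregression model using non-Gaussianity. *J. Machine Learning Research*, 11:1709–1731, 2010.

D. Janzing, D. Balduzzi, M. Grosse-Wentrup, and B. Schölkopf. Quantifying causal influences. *Annals of Statistics*, 41:2324–2358, 2013.

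A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Analysis*, 10:467–498, 1980.

*Nonparametric faithfulness violations due to cancellations of directed paths.* arXiv:2612.35099, 2026.

E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43:309–318, 1978.

J. M. Robins, R. Scheines, P. Spirtes, and L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 90:491–515, 2003.

S. Salehkaleybar, A. Ghassami, N. Kiyavash, and K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *J. Machine Learning Research*, 21, 2020.

T. Schreiber. Measuring information transfer. *Physical Review Letters*, 85:461–464, 2000.

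M. Sellke. Localization of random surfaces with monotone potentials and an FKG-Gaussian correlation inequality. arXiv:2402.18737, 2024.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. Springer, 1993.

S. Sullivant, K. Talaska, and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics*, 38:1665–1685, 2010.

C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41:436–463, 2013.
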